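# On the Expected Error of a Neural Network with Crashed Neurons: A Proof by Counting Paths

Claude

*Autonomous unpublished manuscript*

*Abstract*—El Mhamdi, Guerraoui and Rouault bound the expected output error of a neural network under random neuron crashes by a quantity $Erf_{av}$, built from the mean absolute weight of each layer. As published, this theorem is false from two layers on, so it cannot be proved verbatim. A network of six neurons has expected error $1/6$ and $Erf_{av}=1/9$, and the ratio is unbounded in general.

One change repairs it: a product of mean weights must become the mean of a product of weights. We prove the repaired theorem in a few lines, for every network of the original model, by expanding the error along paths and computing one probability. The bound is the best possible in terms of the absolute weights, the Lipschitz coefficient, the output bounds and the numbers of crashes. The proof therefore yields the published inequality whenever these data imply it. It also yields that inequality on average over independent random weights, as well as the known single-layer and worst-case bounds.

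## I. INTRODUCTION

When each neuron of a network is a physical device, neurons can fail one by one. There are far too many crash patterns to try them all, so a designer needs an error bound that can be read from the parameters of the network.

El Mhamdi and Guerraoui [2] gave such a bound for the worst case, using the largest weight of each layer. With Rouault [1], they then considered random crashes. The main result of [1], its Theorem 2, asserts that the same formula bounds the expected error when each largest weight is replaced by a mean absolute weight. The argument first treats a single layer. It then proceeds by induction on the depth, viewing each neuron of the last layer as the output of a smaller network and carrying the expectation and the whole formula through each step.

That assertion is too strong. Layer averages do not record whether heavy synapses follow one another, and an error travels along consecutive synapses. We give a counterexample, and we know of no earlier report of one. **What we prove is thus a corrected theorem.** It has the same hypotheses as the published one, and no smaller bound in the same data is valid.

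The proof rests on the observation that the combinatorial factor in the formula of [1], [2] counts paths: those that start at a crashed neuron and reach the output through correct neurons only. Each crash pattern leaves the same number of these paths from a given layer, and all paths from that layer are equally likely to be among them. We need no single-layer lemma, no auxiliary networks and no induction hypothesis about expectations. Randomness enters once, in the last step.

The ingredients have a history. The Lipschitz estimate at one neuron is the one used in [1], [2]. El-Mhamdi, Guerraoui, Kucharavy and Volodin [3] iterate it for random failures of the inputs and obtain a product of absolute weight matrices. Sums of products of weights along paths are the path norms of Neyshabur, Tomioka and Srebro [4]. Closest to our expansion, Gonon, Brisebarre, Riccietti and Gribonval [5] bound the effect of pruning a rectifier network in terms of the total weight of the removed paths. We keep only the part of a path from its last crashed neuron onward, which produces exactly the coefficients of [1], and we allow any Lipschitz activation. No result of these papers is used in our proofs.

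Section II sets up the model and recalls the published claim. Section III contains the proof and its consequences. Section IV gives the counterexample and shows that our bound is attained. Section V discusses the cost of the correction, and Section VI concludes.

## II. MODEL OF COMPUTATION

### A. Main Components

The model is that of [1].

**Network:** There are $L$ layers, and layer $l$ has $N_l$ neurons. The synapse from neuron $i$ of layer $l-1$ to neuron $j$ of layer $l$ has a real weight $w_{ji}^{(l)}$. Neuron $j$ of layer $L$ is joined to the output with weight $w_j^{(L+1)}$.

**Computation:** On input $\mathbf X\in[0,1]^d$, set $y^{(0)}=\mathbf X$ and

$$y_j^{(l)}=\varphi\Big(\sum_i w_{ji}^{(l)}y_i^{(l-1)}+b_j^{(l)}\Big),\qquad F_{neu}(\mathbf X)=\sum_j w_j^{(L+1)}y_j^{(L)}. \tag{1}$$

The activation $\varphi$ is $K$-Lipschitz. The constant $C_l$ is any upper bound on $|y_j^{(l)}|$ over all $j$ and $\mathbf X$, in the absence of crashes. We write $\|\cdot\|$ for the $L^1$ norm on $[0,1]^d$.

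### B. Evaluating Robustness

**Definition 1.** *(Crashes) A crashed neuron outputs $0$. Every other neuron is correct and applies (1) to the values it receives. We denote the resulting outputs by $\tilde y_j^{(l)}$ and $F_{fail}$. Given integers $0\le f_l\le N_l$, the symbol $\mathbb E$ denotes the average over all crash sets with exactly $f_l$ neurons in each layer $l$, the network being fixed.*

Let $w_{av}^{(k)}$ be the mean absolute value of the weights $w^{(k)}$, and put

$$M_l=f_l\prod_{k=l+1}^{L}(N_k-f_k).$$

Theorem 2 of [1] claims that every network satisfies

$$\mathbb E\|F_{neu}-F_{fail}\|\le Erf_{av},\qquad\text{where}\quad Erf_{av}=\sum_{l=1}^{L}C_lK^{L-l}M_l\prod_{k=l+1}^{L+1}w_{av}^{(k)}. \tag{2}$$

**Definition 2.** *(Paths) A path from layer $l$ is a choice $\pi=(i_l,\dots,i_L)$ of one neuron in each of the layers $l,\dots,L$. Its weight is*

$$w(\pi)=\big|w_{i_L}^{(L+1)}\big|\prod_{k=l+1}^{L}\big|w_{i_ki_{k-1}}^{(k)}\big|.$$

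*We denote by $P_l$ the mean weight of the $N_l\cdots N_L$ paths from layer $l$. A path is exposed if its first neuron is crashed and all its other neurons are correct.*

Every crash set exposes exactly $M_l$ paths from layer $l$. The corrected estimator is

$$Erf_{path}=\sum_{l=1}^{L}C_lK^{L-l}M_l\,P_l. \tag{3}$$

## III. THEORETICAL ESTIMATOR

With a single layer, a crash costs at most $C_1$ times the absolute weight of one synapse, and all synapses to the output are equally likely to be affected. With several layers, paths play the role of these synapses.

**Theorem 1.** *For every network and all $f_1,\dots,f_L$,*

$$\mathbb E\|F_{neu}-F_{fail}\|\le Erf_{path}.$$

*The same holds with the supremum norm in place of the $L^1$ norm.*

*Proof:* Fix a crash set and an input, and let $e_j^{(l)}=|y_j^{(l)}-\tilde y_j^{(l)}|$, with $e^{(0)}=0$. By (1),

$$|F_{neu}-F_{fail}|\le\sum_j\big|w_j^{(L+1)}\big|e_j^{(L)},\qquad
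e_j^{(l)}\le\begin{cases}C_l&\text{if $j$ is crashed,}\\[2pt] K\sum_i\big|w_{ji}^{(l)}\big|e_i^{(l-1)}&\text{if $j$ is correct.}\end{cases} \tag{4}$$

Substitute the second inequality into the first, for $l=L,\dots,1$. Each term follows a path backwards from the output. It gains a factor $K|w_{ji}^{(l)}|$ at each correct neuron and stops, with a factor $C_l$, at the first crashed neuron it meets. Terms that reach the input vanish. Hence

$$|F_{neu}-F_{fail}|\le\sum_{l=1}^{L}C_lK^{L-l}\sum_{\substack{\pi\text{ from layer }l\\ \pi\text{ exposed}}}w(\pi). \tag{5}$$

The right side does not depend on the input, so it bounds both norms. A given path from layer $l$ is exposed with probability

$$\frac{f_l}{N_l}\prod_{k=l+1}^{L}\frac{N_k-f_k}{N_k}=\frac{M_l}{N_l\cdots N_L}.$$

The inner sum in (5) therefore has expectation $M_lP_l$. ∎

This is the whole proof. The rest of the paper compares its conclusion with the published statements.

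The worst-case crash bound of [2], which is Equation 4 of [1], can be read from (5). The inner sum has $M_l$ terms, each at most the product of the largest absolute weights of layers $l+1,\dots,L+1$.

The robustness criterion follows from the triangle inequality. If a target $F$ satisfies $\|F-F_{neu}\|\le\epsilon'$ and if $Erf_{path}\le\epsilon-\epsilon'$, then $\mathbb E\|F-F_{fail}\|\le\epsilon$. For $L=1$ we have $Erf_{path}=C_1f_1w_{av}^{(2)}$, and this is Theorem 1 of [1].

Formula (2) itself is recovered in two natural settings.

**Corollary 1.** *(a) Inequality (2) holds if, within each layer $2,\dots,L$, all neurons have the same sum of absolute incoming weights.*

*(b) Let the parameters of the layers $1,\dots,L+1$ be drawn independently of one another and of the crashes. Suppose that all weights of a layer $k\ge2$ have the same finite expected absolute value $\mu_k$, and that $C_l$ depends only on layers $1,\dots,l$ (for instance, $C_l$ is the exact maximum). Then (2) holds once both sides are averaged over the network.*

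*Proof:* (a) Average $w(\pi)$ over $i_l$, then over $i_{l+1}$, and so on. Averaging over $i_{k-1}$ yields the factor $w_{av}^{(k)}$, whatever the remaining indices. Thus $P_l=\prod_{k=l+1}^{L+1}w_{av}^{(k)}$ and $Erf_{path}=Erf_{av}$.

(b) Both $P_l$ and $\prod_{k=l+1}^{L+1}w_{av}^{(k)}$ are independent of $C_l$ and have mean $\mu_{l+1}\cdots\mu_{L+1}$. So $Erf_{path}$ and $Erf_{av}$ have the same mean.

In both cases, apply Theorem 1. ∎

Part (b) covers networks whose weights are independent samples of one Gaussian law, the kind of random network used in the experiments of [1].

## IV. EXACT RESULTS ON TEST NETWORKS

### A. Role of the Weights and the Depth

**Proposition 1.** *Inequality (2) is false for every $L\ge2$, even if its right side is multiplied by a constant depending on $L$.*

*Proof:* Take $d=1$, $\varphi(s)=\max(s,0)$, zero biases and $n$ neurons per layer. Give weight $1$ to the synapses of the chain that runs from the input, through the first neuron of each layer, to the output. Give weight $0$ to all other synapses. Then $F_{neu}(x)=x$ and $K=1$. All neuron outputs lie in $[0,1]$, with or without crashes, and $C_l=1$.

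Let $f_1=1$ and $f_2=\dots=f_L=0$. With probability $1/n$ the crash cuts the chain and $F_{fail}=0$. Otherwise $F_{fail}=F_{neu}$. Hence

$$\mathbb E\|F_{neu}-F_{fail}\|=\frac1n\int_0^1x\,dx=\frac1{2n}.$$

On the other hand, $M_1=n^{L-1}$ and $M_l=0$ for $l\ge2$. Also $w_{av}^{(k)}=n^{-2}$ for $2\le k\le L$, and $w_{av}^{(L+1)}=n^{-1}$. So $Erf_{av}=n^{-L}$, and the expected error is $n^{L-1}/2$ times $Erf_{av}$. ∎

The table gives three instances of this network. In the last row, the chain is cut with probability $1-(3/4)^4$, and $Erf_{av}=\frac14\sum_{t=0}^3(3/16)^t$.

| $L$ | $n$ | $(f_l)$ | $Erf_{av}$ | Expected error | $Erf_{path}$ |
|---|---|---|---|---|---|
| 2 | 3 | $(1,0)$ | $1/9$ | $1/6$ | $1/3$ |
| 4 | 4 | $(1,0,0,0)$ | $1/256$ | $1/8$ | $1/4$ |
| 4 | 4 | $(1,1,1,1)$ | $\approx0.307$ | $175/512\approx0.342$ | $175/256$ |

The zero weights are not essential. With $C_l$ the exact maximum, both sides of (2) are continuous in the weights, so the violation persists when the zeros become small positive numbers.

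Nor is the rectifier essential. Keep the same weights and use a sigmoid, which is positive and strictly increasing. Crashing the first neuron of the chain then causes an error of norm $c>0$ that does not depend on $n$. The expected error $c/n$ exceeds $Erf_{av}=K^{L-1}n^{-L}$ for large $n$.

The gap in [1] lies in the induction step, which multiplies the mean error of the neurons of a layer by their mean outgoing weight. These two quantities can be correlated. For $L=2$, let $r_j$ be the mean absolute weight entering neuron $j$ of layer 2. Subtracting the two formulas gives

$$Erf_{path}-Erf_{av}=C_1KM_1\operatorname{Cov}\big(r_j,\,|w_j^{(3)}|\big),$$

where $j$ is uniform in layer 2. This covariance is the missing term.

### B. A Network that Attains the Bound

**Theorem 2.** *Prescribe $K>0$, the numbers $N_l$, $f_l$ and $C_l>0$, and the absolute values of the weights of layers $2,\dots,L+1$. Some network with these data and a monotone $K$-Lipschitz activation satisfies*

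$$\mathbb E\|F_{neu}-F_{fail}\|=Erf_{path}.$$

*If $KC_{l-1}\sum_i|w_{ji}^{(l)}|\le C_l$ for all $j$ and $2\le l\le L$, the activation can be the rectifier $K\max(s,0)$.*

*Proof:* Take the prescribed weights nonnegative and the weights of layer 1 equal to zero. Start with $\varphi(s)=Ks$ and set

$$b_j^{(1)}=\frac{C_1}{K},\qquad b_j^{(l)}=\frac{C_l}{K}-C_{l-1}\sum_iw_{ji}^{(l)}\quad(l\ge2).$$

Then $y_j^{(l)}=C_l$ on every input. The difference $y_j^{(l)}-\tilde y_j^{(l)}$ equals $C_l$ at a crashed neuron and $K\sum_iw_{ji}^{(l)}\big(y_i^{(l-1)}-\tilde y_i^{(l-1)}\big)$ at a correct one. All these differences are therefore nonnegative. So (4) and (5) are equalities, and the expected error is $Erf_{path}$.

Over all inputs and crash sets, $\varphi$ is evaluated at only finitely many points. We may thus replace it by the nonlinear function $K\max(s,-B)$ for $B$ large enough. Under the additional condition, all biases are nonnegative. All these points are then nonnegative, and $B=0$ works. ∎

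Theorems 1 and 2 together show that $Erf_{path}$ is exactly the largest expected error among networks with the prescribed data. In particular, **the published inequality (2) holds for all networks with given data if and only if $Erf_{path}\le Erf_{av}$, and in that case Theorem 1 proves it.**

## V. ANALYSIS

### A. Cost of the Estimator

Although there are exponentially many paths, $Erf_{path}$ takes one forward pass to compute, as path norms do [6]. Put $p_l=f_l/N_l$, $u^{(0)}=0$ and

$$u_j^{(l)}=p_lC_l+(1-p_l)K\sum_i\big|w_{ji}^{(l)}\big|u_i^{(l-1)}.$$

In the expansion of $\sum_j|w_j^{(L+1)}|u_j^{(L)}$, a path $\pi$ from layer $l$ contributes $C_lK^{L-l}w(\pi)\,p_l\prod_{k=l+1}^{L}(1-p_k)$. This sum therefore equals $Erf_{path}$. Like $Erf_{av}$, it reads each weight once and needs no training data.

### B. Layer Averages versus Safety

A designer who knows only the averages $w_{av}^{(k)}$ can still obtain a safe bound. Set $N_{L+1}=1$. The total weight of the paths from layer $l$ is at most the product of the layer totals, $\prod_{k=l+1}^{L+1}N_kN_{k-1}w_{av}^{(k)}$, since each path appears in the expansion of that product. Dividing by $N_l\cdots N_L$ and applying Theorem 1 gives

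$$\mathbb E\|F_{neu}-F_{fail}\|\le\sum_{l=1}^{L}(N_{l+1}\cdots N_L)\,C_lK^{L-l}M_l\prod_{k=l+1}^{L+1}w_{av}^{(k)}. \tag{6}$$

For the chain weights of Proposition 1, the right side of (6) equals $Erf_{path}$, which a rectifier network attains by Theorem 2. So the extra factors $N_{l+1}\cdots N_L$ cannot be reduced.

## VI. CONCLUSION

The error caused by crashes is at most a sum over exposed paths, and the expectation of that sum follows from the probability that one path is exposed. This gives the optimal form of the average-case bound of [1], with the single-layer and worst-case bounds as immediate consequences. The dependence on the Lipschitz coefficient and on the depth predicted in [1], through the factor $K^{L-l}$, stands. The product of layer averages does not stand in general, and must be replaced by the average weight of a path.

## REFERENCES

[1] E. M. El Mhamdi, R. Guerraoui and S. Rouault, "On the robustness of a neural network," arXiv:1707.08167, 2017.

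[2] E. M. El Mhamdi and R. Guerraoui, "When neurons fail," arXiv:1706.08884, 2017.

[3] E.-M. El-Mhamdi, R. Guerraoui, A. Kucharavy and S. Volodin, "The probabilistic fault tolerance of neural networks in the continuous limit," arXiv:1902.01686, 2019.

[4] B. Neyshabur, R. Tomioka and N. Srebro, "Norm-based capacity control in neural networks," in *Conference on Learning Theory*, PMLR 40, pp. 1376–1401, 2015.

[5] A. Gonon, N. Brisebarre, E. Riccietti and R. Gribonval, "A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations," in *International Conference on Machine Learning*, 2025. arXiv:2405.15006.

[6] A. Gonon, N. Brisebarre, E. Riccietti and R. Gribonval, "A path-norm toolkit for modern networks: consequences, promises and challenges," arXiv:2310.01225, 2023.
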